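\documentclass[letterpaper,onecolumn,amsmath,amssymb,nofootinbib]{revtex4}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cro}{\operatorname{cr}}
\newcommand{\named}[1]{\medskip\noindent\textbf{(#1)} }
\newcommand{\runin}[1]{\medskip\noindent\textit{#1.---}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Limits of Isotropic Entanglement for the Density of States of Quantum Spin Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Isotropic Entanglement (IE) method of Movassagh and Edelman cuts a random spin chain into pieces made of commuting terms, and reassembles their spectra using eigenvectors that are independent of the eigenvalues. We find the best order of accuracy available to such schemes on long chains of $N$ spins of fixed dimension, with i.i.d., rotation invariant, exponentially integrable nearest neighbor terms. If the eigenvalues of each piece are shuffled, the optimal error in the density of states, in a Fourier metric, has order $1/N$ for any number of pieces. IE attains this order and matches five moments exactly. If the eigenvalues are drawn independently and placed on eigenspaces of arbitrary dimension, the optimal order is $1/N$ for two or three pieces and $N^{-3/2}r^{-1/2}$ for $4\le r\le c_0N$ pieces. Every such scheme with $o(N)$ pieces and error $O(1/N)$ overestimates the mean partition function exponentially, at each finite temperature interior to the range where that mean exists. The obstruction is a sum of squares in the sixth moment.
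\end{abstract}
\maketitle

\section{A sharp limit (five moments, but not six).}

Movassagh and Edelman \cite{ME} approximate the density of states (DOS) of a random spin chain from the spectra of its odd and its even terms. They add the two spectra once with common eigenvectors (\textit{classical}) and once with Haar eigenvectors (\textit{isotropic}). Their method, IE, is the mixture of the two results that has the correct fourth moment. One might hope to refine it indefinitely, with better laws for the eigenvectors and with more pieces. We determine how far such refinements can go.

Consider first a chain of $N$ qubits whose bonds carry independent terms with eigenvalues $1,1,-1,-1$ and Haar eigenvectors. With the error defined in Eq.~\ref{eq:err}, our results give the following as $N\to\infty$.
\begin{itemize}
\item \textit{Classical}: three moments are correct, and the error has order $1/N$.
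\item \textit{IE}: five moments are correct, and the error still has order $1/N$. As long as the eigenvalues are shuffled, no eigenvector law and no finer cut improves this order.
\item \textit{Four pieces}: apply the mixture to only about $\sqrt N$ odd and $\sqrt N$ even terms, and add the rest classically. The error drops to order $N^{-3/2}$. None of the ensembles defined below does better with a bounded number of pieces.
\item \textit{Gram--Charlier}: this four moment fit, which IE outperforms on the short chains of \cite{ME}, has error $O(N^{-2})$.
\end{itemize}

\runin{Counting overlaps: pairs and triples}The exponents have a simple explanation. The chain has about $N$ non-commuting pairs of terms, which fix its kurtosis, and only about $N$ connected triples. An ensemble that cannot tell apart the terms inside a piece must make whole groups fail to commute. With $r$ groups of $\ell$ terms, matched two by two, the kurtosis requires $r\ell^2\approx N$. This creates $r\ell^3\approx N^{3/2}r^{-1/2}$ connected triples, each entering the sixth moment with weight $N^{-3}$. Our main task is to prove that no choice of eigenvectors can cancel their effect.

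\section{Earlier work and the setting.}

The theory behind IE is developed in \cite{IE}, where the fifth and higher moments are treated as only approximately matched. It was extended to general permutation invariant eigenvectors in \cite{loc}, where the fourth moment is expressed through an inverse participation ratio. Chen et al.\ \cite{chen} assess free approximations through their first incorrect moment, and Pollock et al.\ \cite{pollock} test free convolutions of various groups of terms numerically on short chains. The DOS of long chains is known to become Gaussian \cite{KLW,ES}, so the question concerns the corrections to that limit.

Recently Hein\"avaara \cite{hei} showed that the classical convolution dominates the free one on functions with nonnegative fourth derivative, and Kumar and Meka \cite{KM} proved a version for arbitrary pairs of matrices. These results give the sign of the departure from the classical sum. We know of no earlier lower bound on the distance to the chain that holds for all eigenvector laws.

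Put $n=N-1$, fix $d\ge2$, and let
\begin{equation}
H=\sum_{l=1}^{n}H_l,\qquad H_l=\I_{d^{l-1}}\otimes h_l\otimes\I_{d^{N-l-1}} .
\end{equation}
\textit{Throughout}, the $h_l$ are independent copies of a $d^2\times d^2$ matrix $h$ that is real symmetric with an orthogonally invariant law, or Hermitian with a unitarily invariant law. We assume that $\E e^{\epsilon\|h\|}<\infty$ for some $\epsilon>0$ and that $h$ is not almost surely scalar. This covers the nearest neighbor Wishart and Bernoulli terms of \cite{ME}.

Let $\tau$ be the normalized trace. After a shift and a scaling, $\E\tau h=0$ and $\E\tau h^2=1$. We set
\[
\theta=\E\left[\tau h^2-(\tau h)^2\right]\in(0,1],\qquad \theta'=\E\left[\tau h^3-\tau h\,\tau h^2\right].
\]
The DOS of a random matrix $X$ will mean the expected eigenvalue distribution $\nu$ of $X/\sqrt n$. Its moments are $m_k$ and its characteristic function is $\hat\nu$. The superscript $q$ refers to $H$. The superscript $c$ refers to the classical approximation, a sum of $n$ independent local eigenvalues. The error of an approximation is
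\begin{equation}\label{eq:err}
\err(\nu)=\sup_{t\in\mathbb R}\frac{|\hat\nu(t)-\hat\nu^q(t)|}{1+t^6}.
\end{equation}
This distance metrizes weak convergence. Constants $C$, $c_0>0$ and $O(\cdot)$ depend only on the law of $h$. Unless we say otherwise, $N$ exceeds such a constant.

\section{Blind ensembles.}

Cut the bonds into $r$ sets $S_1,\dots,S_r$, possibly empty, none of which contains two adjacent bonds. The spectrum of each \textit{piece} $H^{(s)}=\sum_{l\in S_s}H_l$ is then the convolution of its local spectra. A \textit{shuffled ensemble} is
\begin{equation}\label{eq:shuffled}
X=\sum_{s=1}^rQ_s^{-1}\Lambda_sQ_s .
\end{equation}
The diagonal matrix $\Lambda_s$ lists the $d^N$ eigenvalues of $H^{(s)}$ in a uniformly random order, chosen independently for each $s$. The unitaries $Q_s$ have any joint law that is independent of the lists. IE is the case of odds and evens with $Q_1=\I$, where $Q_2$ is $\I$ with probability $p$ and Haar distributed otherwise.

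To allow degeneracies and tensor products, we define a \textit{blind ensemble} by
\begin{equation}\label{eq:blind}
X=\sum_{s=1}^r\sum_i\lambda_{s,i}P_{s,i}.
\end{equation}
Given the local terms, the $\lambda_{s,i}$ are independent, and $\lambda_{s,i}$ is a uniformly chosen eigenvalue of $H^{(s)}$. For each $s$, the $P_{s,i}$ are orthogonal projections of any ranks that sum to $\I$. They act on a common space of any finite dimension, and have any joint law independent of the $h_l$ and the $\lambda_{s,i}$.

A shuffled ensemble is exponentially close to the blind ensemble with the same rank one eigenprojections (Appendix~\ref{app:sos}). When the local spectrum is nonrandom, every iterated classical and free convolution of the pieces is a limit of blind ensembles. Indeed, tensor products give the former, and Haar rotations of large direct sums of independent copies give the latter \cite{NS}.

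\named{The Five Moments Theorem}For every $N\ge3$, IE matches the first five moments of the chain exactly. So does every blind ensemble that matches the fourth.

\medskip
Our main result describes what can be gained beyond this.

\named{The Barrier Theorem}Up to constant factors, the infimum of $\err(\nu)$ equals
\begin{enumerate}
\item[(a)] $N^{-1}$ over shuffled ensembles with any number of pieces;
\item[(b)] $N^{-1}$ over blind ensembles with two or three pieces;
\item[(c)] $N^{-3/2}r^{-1/2}$ over blind ensembles with $r$ pieces, uniformly for $4\le r\le c_0N$.
\end{enumerate}
Both IE and the classical approximation attain the order in (a). The lower bounds also hold in the Kolmogorov and Wasserstein-1 distances.

\medskip
In terms of the kurtosis gap $g=m_4^c-m_4^q$, which has order $1/N$, the error in the sixth moment can be located with constants that do not depend on the local terms.

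\named{Sixth Moment Corollary}Let $4\le r=o(N)$. Over blind ensembles with $r$ pieces and $m_4=m_4^q$,
\[
\left(4\sqrt2-o(1)\right)\frac{g^{3/2}}{\sqrt r}\;\le\;\inf\left(m_6-m_6^q\right)\;\le\;\left(6+o(1)\right)\frac{g^{3/2}}{\sqrt{r-3}} .
\]
Every shuffled ensemble with two pieces and $m_4=m_4^q$, including IE, has $m_6-m_6^q=3\theta g+O(N^{-2})$.

\medskip
To exhibit the obstruction, write $\|Y\|_2^2=\E\tau(Y^*Y)$, with inner product $\langle\cdot,\cdot\rangle$, and put $v_s=|S_s|/n$. The failure of the pieces to commute is measured by
\begin{equation}\label{eq:delta}
\delta_{su}=1-\E\sum_{i,j}\tau(P_{s,i}P_{u,j}P_{s,i}P_{u,j})=\frac12\sum_{i,j}\|[P_{s,i},P_{u,j}]\|_2^2\in[0,1],
\qquad D=\sum_{s,u}v_sv_u\delta_{su}.
\end{equation}
For rank one projections, $\delta_{su}$ is the participation parameter of \cite{loc}. The role of $D$ for the chain is played by
\[
D^q=g/\theta^2=2\delta_0(n-1)/n^2,
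\]
where $\delta_0>0$ depends only on $d$ and the field (Appendix~\ref{app:chain}).

The map $E_sY=\sum_iP_{s,i}YP_{s,i}$ is an orthogonal projection. Let $L=\sum_sv_s(1-E_s)$. A \textit{letter} is a random matrix $\sum_i\pm P_{s,i}$, where $s$ is chosen with probability $v_s$ and the signs are independent and fair. Distinct letters $a,b,c,\dots$ are independent given the projections. Define
\begin{equation}\label{eq:kappa}
J=\|Lb\|_2^2,\qquad R=\tfrac14\|[[a,b],c]\|_2^2,\qquad \kappa=4J+R .
\end{equation}

\named{The Sum of Squares Theorem}Every blind ensemble satisfies
\begin{gather}
m_4-m_4^c=-\theta^2D,\qquad m_6-m_6^c=-15\theta^2D+\theta^3\kappa+O(D/n),\label{eq:m46}\\
|D-D^q|+\kappa\le C\left(\err(\nu)+n^{-2}\right).\label{eq:master}
\end{gather}
In Eq.~\ref{eq:master}, the error may be replaced by the Kolmogorov or Wasserstein-1 distance to $\nu^q$. Shuffled ensembles satisfy Eq.~\ref{eq:master} as well, and Eq.~\ref{eq:m46} up to terms exponentially small in $N$.

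\medskip
An accurate ensemble therefore needs $D\approx D^q$ and $\kappa\approx0$. These two demands conflict.

\named{The Rigidity Lemma}With $r$ pieces, $\kappa\ge4\sqrt2\,D^{3/2}r^{-1/2}$. If $r=2$ then $\kappa=3D$, and if $r=3$ then $\kappa\ge D/3$. If all projections have rank one, then $\kappa\ge D$ for every $r$.

\medskip
The lower bounds of the Barrier Theorem follow. In cases (a) and (b), the left side of Eq.~\ref{eq:master} is at least $D^q/3$. In case (c), it is at least $D^q/2$ if $D\le D^q/2$, and at least $2(D^q)^{3/2}r^{-1/2}$ otherwise. For small $c_0$, each of these bounds exceeds twice the term $Cn^{-2}$. The Five Moments Theorem, the Sum of Squares Theorem and the Rigidity Lemma are proved in the appendices.

\section{An optimal example.}

We now prove the upper bounds. Let $K_j^q$ be the cumulants of $\nu^q$. Appendix~\ref{app:chain} shows that, when $|t|/\sqrt n$ is below a small constant,
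\begin{equation}\label{eq:cum}
\log\hat\nu^q(t)=\sum_{j=2}^5K_j^q\frac{(it)^j}{j!}+O(t^6/n^2),\qquad K_j^q=O(n^{1-j/2})\quad(j\le6).
\end{equation}
The same holds for $\nu^c$. The first three cumulants of the two measures agree, so $|\hat\nu^c-\hat\nu^q|\le Ct^4/n$ in this range, and trivially outside it. Thus $\err(\nu^c)=O(1/n)$. The classical approximation arises from any cut, in Eq.~\ref{eq:shuffled} or Eq.~\ref{eq:blind}, by giving all pieces the same eigenvectors. Since $1-p=O(1/n)$ (Appendix~\ref{app:chain}), IE also has error $O(1/n)$. This completes (a) and (b).

For (c), put
\[
M=\lfloor r/2\rfloor-1,\qquad \ell=\left\lfloor\sqrt{(n-1)\delta_0/M}\right\rfloor+1,\qquad \delta=\frac{(n-1)\delta_0}{M\ell^2}<1 .
\]
For small $c_0$ we have $\ell=O(\sqrt{n/r})$ and $M\ell\le\lfloor n/2\rfloor$. Choose $M$ disjoint sets of $\ell$ odd bonds and $M$ disjoint sets of $\ell$ even bonds, and match them in pairs. The remaining odd bonds and the remaining even bonds form two more pieces, each with the single projection $\I$.

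Each pair acts on its own tensor factor $\mathbb C^m$, with $m$ large, independently of the other pairs. Its first piece uses the standard basis. Its second piece uses a Haar unitary basis with probability $\delta(m+1)/(m-1)$, and the standard basis otherwise. A Haar basis gives the value $(m-1)/(m+1)$ in Eq.~\ref{eq:delta}, so partners have $\delta_{su}=\delta$. Hence $D=2M\ell^2\delta/n^2=D^q$, and five moments are matched.

The DOS is a convolution of centered laws, one for each pair and one for each remaining bond. By Minkowski's inequality, their sixth moments add up to
\[
O\left((M\ell^3+n)/n^3\right)=O(\varepsilon),\qquad \varepsilon=n^{-3/2}r^{-1/2}.
\]
For a centered law with sixth moment $\sigma^6$, the logarithm of the characteristic function differs from its Taylor polynomial of degree five by $O(\sigma^6t^6)$ when $|t|\le1/(2\sigma)$. We add these expansions and compare with Eq.~\ref{eq:cum}. This gives $|\hat\nu-\hat\nu^q|\le C\varepsilon t^6$ whenever $\varepsilon t^6$ is below a small constant. For other $t$ the same bound is trivial. This completes the Barrier Theorem.\done

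\runin{Proof of the corollary}A standardized law has $m_6=K_6+15K_4+10K_3^2+15$. So Eq.~\ref{eq:cum} gives $m_6^q-m_6^c=-15g+O(n^{-2})$. When $m_4=m_4^q$, Eq.~\ref{eq:m46} then yields
\[
m_6-m_6^q=\theta^3\kappa+O(n^{-2}).
\]
The Rigidity Lemma gives the lower bound and the claim about two pieces. In the example above only partners fail to commute. The computation in Appendix~\ref{app:rigid} then gives $J=D\ell/n$ and $R=2D\ell/n$, so that $\kappa=6D^{3/2}/\sqrt{2M\delta}$. Finally $2M\ge r-3$, and $\delta\to1$ when $r=o(N)$.\done

\runin{Comparison with a moment fit}Suppose that $h$ and $-h$ have the same law. For $|t|\le n^{1/3}$, Eq.~\ref{eq:cum} reads $\hat\nu^q(t)=e^{-t^2/2+w}$, with $w=K_4^qt^4/24+O(t^6/n^2)$ and $|w|\le t^2/4$. The Gram--Charlier transform $e^{-t^2/2}(1+K_4^qt^4/24)$ differs from this by $O(n^{-2})$. For larger $t$ the denominator in Eq.~\ref{eq:err} exceeds $n^2$. So for symmetric local terms this fit has error $O(N^{-2})$, and it eventually beats every blind ensemble with $o(N)$ pieces.

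\section{Accuracy in the tails.}

One reason to want the DOS is the partition function, which is governed by the tails. At inverse temperature $\xi$, let
\[
Z=\E\tau e^{-\xi X},\qquad Z^q=\E\tau e^{-\xi H}.
\]

\named{The Tail Theorem}Fix a real $\xi\ne0$ such that $\E\tau e^{-\xi'h}<\infty$ for all $\xi'$ near $\xi$. There are $c_\xi,C_\xi>0$, depending only on $\xi$ and the law of $h$, such that every blind ensemble with $r$ pieces satisfies
\[
\frac1n\log\frac{Z}{Z^q}\ \ge\ c_\xi-C_\xi\sqrt{r\left(\err(\nu)+1/n\right)} .
\]
Shuffled ensembles with any number of pieces satisfy this with $r$ replaced by $1$.

\medskip
The proof is in Appendix~\ref{app:tails}. In particular, IE overestimates the mean partition function by a factor exponential in $N$. So does every blind ensemble with error $O(1/N)$ and $o(N)$ pieces. Conversely, a shuffled ensemble tuned to give the right annealed free energy per site, at even one such temperature, has an error in the bulk that stays bounded away from zero.

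\section{Outlook.}

Our bounds concern long chains at fixed $d$, and they do not conflict with the excellent fits found in \cite{ME} for short chains. The Five Moments Theorem, which holds at every length, may account for part of that success. We have not determined the sharp constant between $4\sqrt2\approx5.66$ and $6$. We have proved the upper bounds only for the distance in Eq.~\ref{eq:err}. It would be interesting to know whether smooth local spectra allow the same rates in the Kolmogorov distance, and how the barrier changes when the pieces may contain non-commuting terms.

\appendix

\section{Moments of the chain.}\label{app:chain}

\runin{Degrees four and five}We extend the fourth moment calculation of \cite{IE}. Let $A=\sum_{i\le m}\alpha_iP_i$ and $B=\sum_{j\le m}\beta_jP'_j$, where each family of projections sums to $\I$. Suppose the two lists are in uniformly random order, and are independent of each other and of the projections. Put $C_k(A)=\E[\overline{\alpha^{k+1}}-\overline{\alpha^k}\,\overline\alpha]$, where a bar is the average over the list. Let $\delta(P,P')$ be given by Eq.~\ref{eq:delta}. Then
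\begin{equation}\label{eq:cov}
\E\tau(A^kBAB)-\E\tau(A^{k+1}B^2)=-\tilde\delta\,C_k(A)C_1(B),\qquad \tilde\delta=\left(\frac m{m-1}\right)^2\delta(P,P').
\end{equation}
Indeed, $\E\alpha_i^k\alpha_{i'}$ is a constant plus $\mathbf 1_{i=i'}\frac m{m-1}C_k(A)$. The constant cancels between the two traces because $\sum_iP_i=\I$. The same applies to $B$, and the diagonal terms give Eq.~\ref{eq:cov}.

For two adjacent terms of the chain, $m=d^2$, $C_1=\theta$ and $C_2=\theta'$. Let $\delta_0$ be the corresponding $\tilde\delta$. Some rank one projection on sites $1,2$ fails to commute with some rank one projection on sites $2,3$, as product vectors show. Haar measure has full support, so $\delta_0>0$.

Expand $\E\tau H^k$ for $k\le5$. By invariance, each $\E H_l^j$ is scalar and $\E H_l=0$. A word can thus differ from its classical value only if it uses exactly two bonds, which are adjacent and interlaced. For each adjacent pair there are no such words for $k\le3$, two for $k=4$ and ten for $k=5$. By Eq.~\ref{eq:cov},
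\begin{equation}\label{eq:45}
m_4^q-m_4^c=-\theta^2D^q,\qquad m_5^q-m_5^c=-5\theta\theta'D^q/\sqrt n,\qquad D^q=2\delta_0(n-1)/n^2 .
\end{equation}

Let $\chi_j$ be the $j$th cumulant of the realized eigenvalue distribution of a matrix. Then $C_1=\E\chi_2$ and $C_2=\E(\chi_3+2\chi_1\chi_2)$. These cumulants add within a piece, and $\E\chi_1(h)=0$. So a piece with $n_s$ bonds has $C_1=n_s\theta$ and $C_2=n_s\theta'$.

The isotropic approximation therefore obeys the two moment formulas of Eq.~\ref{eq:45} with $D^q$ replaced by $D^{iso}=2v_1v_2\tilde\delta$. Its first three moments are classical. Here $m=d^N$, and $\tilde\delta\ge1-m\E|Q_{11}|^4\ge1/2$ for Haar $Q$. The choice $1-p=D^q/D^{iso}=O(1/n)$ matches the fourth moment and the fifth at once. This proves the Five Moments Theorem for IE.

\runin{Proof of Eq.~\ref{eq:cum}}We use a standard high temperature expansion. For a set $S$ of bonds, let $G_S(z)=\E\tau\exp(z\sum_{l\in S}H_l)$, and write $G_j$ when $S$ is a run of $j$ consecutive bonds. The quantity $w(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}G_{S'}$ collects the words in the exponential series that use exactly the bonds of $S$. So $|w(S)|\le(\E e^{|z|\|h\|}-1)^{|S|}\le6^{-|S|}$ on a fixed disc. Moreover $w$ factorizes over the maximal runs of $S$. Sorting by the run that contains the last bond gives
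\[
G_n=G_{n-1}+\sum_{j=1}^nw(\{1,\dots,j\})\,G_{n-j-1},\qquad G_0=G_{-1}=1 .
\]
By induction, $|G_n/G_{n-1}-1|\le\sum_{j\ge1}6^{-j}2^j=1/2$. Hence $\log G_n$ is analytic and bounded by $n$ on the disc, as is $n\log G_1$. Cauchy's estimates, with $z=it/\sqrt n$, give Eq.~\ref{eq:cum} for $\nu^q$ and for $\nu^c$.\done

\section{Words and crossings.}\label{app:words}

A \textit{word} is now a product of letters in which each letter occurs at most twice. It is \textit{closed} if each occurs exactly twice. A closed word of length $k$ corresponds to a pairing $\rho$ of $k$ points. Let $T(\rho)$ be its expected trace and $\cro(\rho)$ its number of crossings. Weights on pairings go back to Bo\.zejko and Speicher \cite{BS}, whose basic example is $q^{\cro(\rho)}$. We show that when $\kappa$ is small, $T$ agrees with that example to first order.

Letters are Hermitian and square to $\I$. Averaging over a letter $a$ that does not occur in $Y$ turns $aYa$ into $Y-LY$. Also $\langle b,Lb\rangle=D$. By cyclicity, a closed word with at most three distinct letters has a value $q_j$ that depends only on its number $j$ of crossings:
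\[
q_0=1,\qquad q_1=\E\tau(abab)=1-D,\qquad q_2=\E\tau(aba\,cbc)=1-2D+J,\qquad q_3=\E\tau(abcabc).
\]
The matrix $Y=[[a,b],c]=abc-bac-cab+cba$ is Hermitian. Counting crossings gives
\begin{equation}\label{eq:six}
\E\tau(Yabc)=\E\tau(Ycba)=1-q_1-q_2+q_3,\qquad \E\tau(Yacb)=0 .
\end{equation}
The other three orders give the negatives of these values, since exchanging $a$ and $b$ changes the sign of $Y$. Consequently
\begin{equation}\label{eq:R}
R=1-q_1-q_2+q_3,\qquad q_3=1-3D+J+R .
\end{equation}
Three pairings of six points have two crossings, and one has three. Summing over all fifteen,
\begin{equation}\label{eq:fifteen}
\sum_\rho\left(T(\rho)-1+D\cro(\rho)\right)=3J+(J+R)=\kappa .
\end{equation}

\named{The Crossing Lemma}Every pairing $\rho$ of $k$ points satisfies $|T(\rho)-1+D\cro(\rho)|\le k^6\kappa$.

\runin{Proof}Suppose a word of length at most $k$ contains $aWa$, with $W=w_1\cdots w_j$. Write $aWa-W=[a,W]a$, expand by the Leibniz rule, and move each commutator to the right. With a hat marking an omitted factor,
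\begin{equation}\label{eq:remove}
aWa-W=\sum_iw_1\cdots\widehat{w_i}\cdots w_j\,[a,w_i]\,a+\sum_{i<i'}w_1\cdots\widehat{w_i}\cdots w_{i'-1}\,[[a,w_i],w_{i'}]\,w_{i'+1}\cdots w_j\,a .
\end{equation}
There are at most $k^2/2$ terms. Each is a product of letters and one special factor, which is of one of three kinds:
\begin{enumerate}
\item[(i)] $[a,b]a$, whose average over $a$ is $-Lb$;
\item[(ii)] $[[a,b],b]$, whose average over $b$ is $2La$;
\item[(iii)] $[[a,b],c]$, with three distinct letters.
\end{enumerate}
In (i) and (ii) the averaged letter occurs nowhere else. After that averaging, the special factor has norm at most $2\sqrt\kappa$, by Eq.~\ref{eq:kappa}.

For any word $U$ of length at most $k$, let $\overline U$ be its average over the doubled letters, and let $U^\circ$ be the word with those letters deleted. Multiplying by a letter preserves $\|\cdot\|_2$, and averaging does not increase it. Deleting the at most $k/2$ doubled letters one at a time with Eq.~\ref{eq:remove} gives
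\begin{equation}\label{eq:open}
\|\overline U-U^\circ\|_2\le\tfrac12k^3\sqrt\kappa .
\end{equation}

Now apply Eq.~\ref{eq:remove} inside a closed word. By cyclicity each term has the value $\E\tau(YU)$, where $Y$ is $-Lb$, $2La$ or $[[a,b],c]$. The word $U$ contains the letters of $Y$ once each, and its other letters twice. Thus $\E\tau(YU)=\E\tau(Y\overline U)$. By Eq.~\ref{eq:open} and Cauchy--Schwarz, this is within $k^3\kappa$ of $\E\tau(YU^\circ)$. The latter equals $-D$ in case (i) and $2D$ in case (ii). In case (iii) it is $0$ or $\pm R$, by Eq.~\ref{eq:six}.

A letter that occurs once in $W$ crosses $a$ and gives one term of kind (i). A letter that occurs twice in $W$ gives two terms of kind (i) and one of kind (ii), and their main parts cancel. So the closed word exceeds the word with $a$ deleted by $-D$ times the number of letters crossing $a$, up to an error of at most $(k^2/2)(k^3+1)\kappa$. Deleting all letters in turn proves the lemma.\done

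\section{Proof of the Rigidity Lemma.}\label{app:rigid}

Put $D_s=\sum_uv_u\delta_{su}$, so that $D=\sum_sv_sD_s$. A letter $b$ conditioned to come from piece $s$ has $\|b\|_2=1$, $\|(1-E_u)b\|_2^2=\delta_{su}$ and $\langle b,Lb\rangle=D_s$. By Cauchy--Schwarz,
\[
J\ge\sum_sv_sD_s^2 .
\]
Next let $a$ and $b$ come from distinct pieces $s$ and $u$. Then $Y=[a,b]$ has $\|Y\|_2^2=2\delta_{su}$. Also $E_sY=[a,E_sb]=0$, and likewise $E_uY=0$. A letter $c$ from piece $s'$ gives $\|[Y,c]\|_2^2=2\|(1-E_{s'})Y\|_2^2$, which is $4\delta_{su}$ for $s'\in\{s,u\}$. Discarding the other $s'$,
\begin{equation}\label{eq:Rlow}
R\ge\sum_{s,u}v_sv_u(v_s+v_u)\delta_{su}=2\sum_sv_s^2D_s .
\end{equation}
The inequality of arithmetic and geometric means, followed by convexity, gives
\[
\kappa\ge\sum_s\left(4v_sD_s^2+2v_s^2D_s\right)\ge4\sqrt2\sum_s(v_sD_s)^{3/2}\ge4\sqrt2\,D^{3/2}r^{-1/2}.
\]

If each piece fails to commute with at most one other, then Eq.~\ref{eq:Rlow} is an equality and $J=\sum_{s,u}v_sv_u^2\delta_{su}=R/2$. For $r=2$ this gives $R=D$ and $\kappa=3D$. For $r=3$, no piece has more than $\lceil n/2\rceil$ bonds. So $v_s+v_u\ge1/3$ for $s\ne u$, and $R\ge D/3$.

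Finally, let all projections have rank one in dimension $m$. Index them by $\alpha=(s,i)$, with weights $v_\alpha=v_s$, so that $\sum_\alpha v_\alpha P_\alpha=\I$. Put $x_{\alpha\beta}=\Tr P_\alpha P_\beta$ and $\Delta=\Tr P_\alpha P_\beta P_\gamma$. The traces that define $q_2$ and $q_3$ become $|\Delta|^2$ and $\Delta^2$, whence
\[
q_2-q_3=\frac2m\,\E\sum_{\alpha,\beta,\gamma}v_\alpha v_\beta v_\gamma(\im\Delta)^2 .
\]
If $e$ is a unit vector in the range of $P_\beta$, then
\[
\Delta=x_{\gamma\beta}x_{\alpha\beta}+e^*P_\gamma(\I-P_\beta)P_\alpha e,\qquad \|(\I-P_\beta)P_\alpha e\|^2=x_{\alpha\beta}(1-x_{\alpha\beta}).
\]
Cauchy--Schwarz and $\sum_\alpha v_\alpha x_{\alpha\beta}=1$ now give
\[
\sum_{\alpha,\gamma}v_\alpha v_\gamma(\im\Delta)^2\le\Big(1-\sum_\alpha v_\alpha x_{\alpha\beta}^2\Big)^2=\left(\Tr[P_\beta\,L(P_\beta)]\right)^2\le\Tr\left[L(P_\beta)^2\right].
\]
Since $J=m^{-1}\E\sum_\beta v_\beta\Tr[L(P_\beta)^2]$, we obtain $q_2-q_3\le2J$. By Eq.~\ref{eq:R}, $R\ge D-2J$, and so $\kappa\ge D$.\done

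\section{Proof of the Sum of Squares Theorem.}\label{app:sos}

\runin{Expansion in partitions}Condition on the local terms and expand the moments of the $\lambda_{s,i}$ in cumulants. Mixed cumulants vanish, and the cumulants of a piece are sums over its bonds. Thus
\begin{equation}\label{eq:expand}
n^{k/2}m_k=\sum_\pi\ \sum_{(l_V)}\E\Big[\prod_{V\in\pi}\chi_{|V|}(h_{l_V})\Big]\,T_\pi(l),\qquad
T_\pi(l)=\E\sum_{(i_V)}\tau\Big(\prod_{j=1}^kP_{s_j,i_{V(j)}}\Big).
\end{equation}
Here $\pi$ runs over the partitions of $\{1,\dots,k\}$, and each block $V$ is labeled by a bond $l_V$. We write $V(j)$ for the block of $j$ and $s_j$ for the piece containing $l_{V(j)}$. Replacing every $T_\pi$ by $1$ gives the classical moment. The weights are real, so we may use $\re T_\pi$.

If $\pi$ is noncrossing, then $T_\pi=1$. For $k\le5$, a crossing partition has exactly two blocks that are not singletons, and $T_\pi=1-\delta_{su}$ for their pieces $s,u$. Since $\delta_{ss}=0$, only distinct labels on these two blocks matter.

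For $k=4$ there is one crossing partition, of weight $\theta^2$. For $k=5$ there are five of type $(3,2)$, of weight $\theta\,\E\chi_3$. There are also five of type $(2,2,1)$. In these the singleton must share one of the other two labels, for a total weight $2\theta\,\E\chi_1\chi_2$. Hence the first three moments are classical, and
\[
m_4-m_4^c=-\theta^2D,\qquad m_5-m_5^c=-5\theta\theta'D/\sqrt n .
\]
Comparison with Eq.~\ref{eq:45} completes the Five Moments Theorem.

\runin{A bound for every partition}We claim that
\begin{equation}\label{eq:phase}
|T_\pi|\le1,\qquad 1-\re T_\pi\le\binom k2\sum_{j<j'}\delta_{s_js_{j'}} .
\end{equation}
Independently for each block $V$ and each $i$, choose phases $(z_{j,i})_{j\in V}$ uniformly, subject to their product being $1$. Put $U_j=\sum_iz_{j,i}P_{s_j,i}$. A proper nonempty subproduct of the phases has mean zero, so $T_\pi=\E\tau(U_1\cdots U_k)$. The $U_j$ are unitary, and their product becomes $\I$ when they are sorted by blocks. Moreover $\|[U_j,U_{j'}]\|_2^2$ is either $0$ or $2\delta_{s_js_{j'}}$. Sorting exchanges each pair at most once, so
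\[
1-\re T_\pi=\tfrac12\|U_1\cdots U_k-\I\|_2^2\le\tfrac12\Big(\sum_{j<j'}\sqrt{2\delta_{s_js_{j'}}}\Big)^2 .
\]
This proves Eq.~\ref{eq:phase}.

\runin{Even moments}For even $k\le\sqrt n$, we show that $m_k\le C^kk!$ and
\begin{equation}\label{eq:even}
m_k-m_k^c=-\theta^2D\binom k4(k-5)!!+e_k+O\left(C^kk!\,D/n\right),
\end{equation}
where $e_2=e_4=0$, $e_6=\theta^3\kappa$ and $|e_k|\le k^6k!\,\kappa$. The case $k=6$ completes Eq.~\ref{eq:m46}.

In Eq.~\ref{eq:expand}, merge the blocks with equal labels to form a partition $\rho$. The expectation factorizes over the blocks of $\rho$, and it vanishes if $\rho$ has a singleton. Cauchy's estimate for $\log\tau e^{zh}$ gives $|\chi_j(h)|\le j!(3\|h\|)^j$, and our assumption gives $\E\|h\|^j\le C^jj!$. By cutting permutations into segments, one sees that the partitions of $j$ points satisfy $\sum_\pi\prod_V|V|!\le2^jj!$. For fixed $\rho$, the absolute weights of all $\pi$ refining $\rho$ therefore add up to at most $C^k\prod_{W\in\rho}(|W|!)^2$. By Eq.~\ref{eq:phase}, the sum of $1-\re T_\pi$ over the labels is at most $k^4n^{|\rho|}D$.

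Suppose that $\rho$ has no singleton and is not a pairing. Since $k$ is even, $f=k-2|\rho|\ge2$. We have
\[
\prod_{W\in\rho}|W|!\le2^kk^f,\qquad n^{|\rho|-k/2}k^f=(k/\sqrt n)^f\le k^2/n .
\]
All such $\rho$ together thus contribute $O(C^kk!D/n)$ to $m_k-m_k^c$. The same count, with $|T_\pi|\le1$ and the pairings included, gives $m_k\le C^kk!$.

If $\rho$ is a pairing, then $\pi$ keeps a subset $\rho'$ of its pairs, each with weight $\E\chi_2=\theta$. It splits the others into singletons, each split pair having weight $\E\chi_1^2=1-\theta$. Keeping these weights, we allow the labels of different pairs to coincide. By Eq.~\ref{eq:phase}, this changes the contribution of $\rho$ to $m_k-m_k^c$ by at most $k^6D/n$.

The average of $T_\pi$ over all labels is then $T(\rho')$, to which we apply the Crossing Lemma. Each crossing of $\rho$ survives in $\rho'$ with total weight $\theta^2$, and $\sum_\rho\cro(\rho)=\binom k4(k-5)!!$. The remainder in the lemma vanishes when $\rho'$ has at most two pairs, and Eq.~\ref{eq:fifteen} evaluates it for $k=6$. This proves Eq.~\ref{eq:even}.

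\runin{From moments to distances}Expand $\cos tx$ with the Taylor remainder at the largest even order not exceeding $\sqrt n$. For $|t|$ below a small constant, the bound $m_k\le C^kk!$ makes the remainder $O(2^{-\sqrt n})$. Summing Eq.~\ref{eq:even} gives
\[
\re(\hat\nu-\hat\nu^c)(t)=-\frac{\theta^2D}{24}t^4e^{-t^2/2}-\frac{\theta^3\kappa}{720}t^6+O\left(\kappa t^8+D/n+n^{-2}\right).
\]
For such $t$, Eq.~\ref{eq:cum} gives
\[
\re\hat\nu^q(t)=e^{-t^2/2}\left[\cos(K_3^qt^3/6)+K_4^qt^4/24\right]+O(n^{-2}),
\]
and likewise for $\nu^c$. Here $K_3^q=K_3^c$ and $K_4^q-K_4^c=-\theta^2D^q$. With $x=\theta^2(D-D^q)/24$ and $y=\theta^3\kappa/720\ge0$, we conclude that
\begin{equation}\label{eq:two}
t^{-4}e^{t^2/2}\re(\hat\nu^q-\hat\nu)(t)=x+yt^2\left(1+O(t^2)\right)+t^{-4}\,O\left(|x|/n+n^{-2}\right).
\end{equation}

Fix $t_1>0$ so small that Eq.~\ref{eq:two} holds on $(0,t_1]$ with the factor $1+O(t^2)$ in $[1/2,3/2]$. Let $I_1$ and $I_2$ be the averages of its left side against fixed smooth probability densities, compactly supported in $(t_1/8,t_1/4)$ and $(t_1/2,t_1)$ respectively. The coefficient of $y$ lies in $[0,3t_1^2/32]$ for $I_1$, and is at least $t_1^2/8$ for $I_2$. Subtracting bounds $y$, and then $I_1$ bounds $|x|$. After absorbing the term $|x|/n$,
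\begin{equation}\label{eq:tests}
|x|+y\le C\left(|I_1|+|I_2|+n^{-2}\right).
\end{equation}
Clearly $|I_j|\le C\err(\nu)$. Also $I_j=\int f_j\,d(\nu^q-\nu)$ for a fixed Schwartz function $f_j$. So $|I_j|$ is at most $\int|f_j'|$ times the Kolmogorov distance, and at most $\sup|f_j'|$ times the Wasserstein-1 distance. This proves Eq.~\ref{eq:master} for blind ensembles.

\runin{Shuffled ensembles}Let $m=d^N$. For each piece, draw $m$ independent samples from its spectrum. Sort the sample and the true list, and apply the same uniform permutation to both. This couples the shuffled ensemble $X$ to the blind ensemble $X'$ with the same eigenprojections.

Let $F$ be the distribution function of the true list. Given the local terms, the mean absolute difference of the two lists has expectation at most $\int\sqrt{F(1-F)/m}\le\|H^{(s)}\|/\sqrt m$. With $\Sigma=\sum_l\|h_l\|$, it follows that
\[
\E\left(\tau|X-X'|\ \middle|\ h_1,\dots,h_n\right)\le\Sigma/\sqrt m .
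\]
Lidskii's inequality \cite{bhatia} bounds the $\ell^1$ distance between the ordered eigenvalues of $X$ and $X'$ by $\Tr|X-X'|$. Passing from $X'$ to $X$ therefore changes each $I_j$ by $O(\sqrt{n/m})$, and Eq.~\ref{eq:tests} persists. Since $|\tau X^k-\tau X'^k|\le k\Sigma^{k-1}\tau|X-X'|$, the fourth and sixth moments change by exponentially small amounts.\done

\section{Proof of the Tail Theorem.}\label{app:tails}

We compare both partition functions with $Z^c=(\E\tau e^{-\xi h})^n$.

\runin{The chain lies exponentially below $Z^c$}We combine symmetry with the Golden--Thompson inequality, in the spirit of \cite{sellke}. That inequality states $\Tr e^{A+B}\le\Tr e^Ae^B$ for Hermitian $A$ and $B$, with equality only if they commute \cite{so}.

Let $Z_j^q$ refer to a chain of $j$ bonds. The matrix $\E e^{-\xi(H_1+\dots+H_j)}$ commutes with all products of one-site orthogonal matrices, so it is scalar. Hence $Z_{j+j'}^q\le Z_j^qZ_{j'}^q$. For $j=j'=1$ this is strict, because $\|[H_1,H_2]\|_2^2=2\delta_0\theta^2>0$. Cutting the chain into pairs of bonds gives $Z^q\le e^{-c_\xi n}Z^c$.

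\runin{An accurate ensemble stays near $Z^c$}For $0\le w\le1$, let
\[
\psi(w)=\log\E\tau\exp\left[-\xi\left(wh+(1-w)\tau(h)\I\right)\right].
\]
Then $Z^c=e^{n\psi(1)}$. Jensen's inequality for the law tilted by $e^{-\xi h}$ gives $\psi(w)\ge\psi(1)-C_\xi(1-w)$. The constant is finite by H\"older's inequality and the assumption on $\xi$.

Let $F_\alpha$ be nonzero positive semidefinite matrices that sum to $\I$, and for each $\alpha$ and $s$ select an index $i(s,\alpha)$. These choices may depend on the projections only. Put $\phi_\alpha(Y)=\tau(F_\alpha Y)/\tau(F_\alpha)$ and $w_{s,\alpha}=\phi_\alpha(P_{s,i(s,\alpha)})$. By Jensen's inequality,
\[
\tau e^{-\xi X}\ge\sum_\alpha\tau(F_\alpha)\,e^{-\xi\phi_\alpha(X)} .
\]
In each term, condition on the projections, the local terms and the selected eigenvalues. Jensen's inequality lets us replace every unselected $\lambda_{s,i}$ by its mean $\tau H^{(s)}$. Given the projections, the expectation of $e^{-\xi\phi_\alpha(X)}$ is then at least $\exp\sum_s|S_s|\psi(w_{s,\alpha})$. One more use of Jensen's inequality gives
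\begin{equation}\label{eq:trial}
\frac1n\log\frac Z{Z^c}\ge-C_\xi\sum_sv_s(1-\bar w_s),\qquad \bar w_s=\E\sum_\alpha\tau\left(F_\alpha P_{s,i(s,\alpha)}\right).
\end{equation}

Order the pieces so that $v_1\ge\dots\ge v_r$. For $\alpha=(i_1,\dots,i_r)$, take $i(s,\alpha)=i_s$ and
\[
F_\alpha=P_{1,i_1}\cdots P_{r,i_r}\cdots P_{1,i_1},
\]
omitting those that vanish. Then $\bar w_s=\langle b,E_1\cdots E_{s-1}b\rangle$ for a letter $b$ from piece $s$. We estimate this by the telescoping argument used for quantum union bounds \cite{gao}. Put $Y_s=b$ and $Y_u=E_uY_{u+1}$ for $u<s$. Then
\[
b-Y_1=\sum_{u<s}(1-E_u)Y_{u+1},\qquad \sum_{u<s}\|(1-E_u)Y_{u+1}\|_2^2=1-\|Y_1\|_2^2\le1 .
\]
Pairing the first identity with $b$ gives $1-\bar w_s\le(\sum_{u<s}\delta_{su})^{1/2}$. Since $v_s\le v_u$ for $u<s$,
\[
\sum_sv_s(1-\bar w_s)\le\sum_s\Big(\sum_{u<s}v_sv_u\delta_{su}\Big)^{1/2}\le\sqrt{rD}.
\]
Eq.~\ref{eq:master} gives $D\le C(\err(\nu)+1/n)$, which proves the theorem for blind ensembles.

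For a shuffled ensemble, choose a piece $u$ with $D_u\le D$ and take $F_\alpha=P_{u,\alpha}$. Let $i(s,\alpha)$ maximize the overlap $\Tr P_{u,\alpha}P_{s,i}$. These $m=d^N$ overlaps sum to one, so the largest is at least $1/m$ and at least the sum of their squares. Hence $1-\bar w_s\le\delta_{su}$.

Given the selected eigenvalue $\lambda$, the others in its list now have mean $(m\,\tau H^{(s)}-\lambda)/(m-1)$. This replaces $w=w_{s,\alpha}$ by $w'=(mw-1)/(m-1)\in[0,1]$, and $1-w'\le2(1-w)$. So Eq.~\ref{eq:trial} holds with the constant doubled. Its sum is at most $D_u\le D\le\sqrt D$, and Eq.~\ref{eq:master} finishes the proof.\done

\end{document}
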